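\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={15cm,24cm},centering]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\Fr}{\mathit{Fr}}

\title{A critical disturbance rate for feedforward boundary control\\ of 2$\times$2 nonlinear hyperbolic systems\\ with application to Saint-Venant equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For linear waves, a measured disturbance can be cancelled exactly if it reaches the output later than the control and if the zero dynamics are stable. We show that genuine nonlinearity adds a third condition, which persists at arbitrarily small amplitude. We consider $2\times2$ balance laws near a subcritical steady state with linearly stable zero dynamics. The inflow is disturbed at one end, the control acts at the other end, and the density must be kept constant at a given point. We compute an explicit critical rate $M^*$. If $M<M^*$ and the delay condition holds, a causal controller, started with the plant at steady state, cancels every sufficiently small smooth disturbance whose derivative is bounded by $M$. If $M>M^*$, the output point is interior, and an inequality between two steepening integrals holds, then some arbitrarily small disturbances with this rate leave an error at least proportional to their amplitude. This is true for every control that keeps the state deviation of the order of the disturbance, even with unlimited preview and with shocks. When the output is at the controlled end, $M^*$ is the exact threshold for gradient blow-up in the ideal controller of Bastin, Coron and Hayat. The structural assumptions are verified for a horizontal open channel with friction.
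\end{abstract}

\section{Introduction}

A feedforward controller acts on a measurement of the disturbance, before the effect of that disturbance is seen at the output. In a hyperbolic system the disturbance and the control both travel at finite speed, so the design is naturally governed by a comparison of two delays. Starting from this observation, Bastin, Coron and Hayat \cite{BCH} constructed an ideal feedforward controller for $2\times2$ nonlinear systems. It is a copy of the plant in which the output is held at its set point. In their configuration the output is located at the actuator, so that the control delay is zero. Their stability analysis concerns the linearized system, for which the shape of the disturbance plays no role.

In this paper, we ask which disturbances can be cancelled in the nonlinear system, in particular when the control delay is positive. This is the situation of a canal whose level is regulated at a gauge some distance upstream of the gate. The comparison of delays turns out not to be enough. To cancel a rising front, the gate must deliver an equally steep falling front at the gauge, and falling fronts flatten as they travel. Moreover, each cancelling wave is reflected upstream and comes back with the next disturbance. We determine exactly the rate of variation that this mechanism can sustain at small amplitude.

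Feedforward control of open channels was studied earlier in \cite{BCAM,LFS}. Prescribing a trace by exchanging the roles of time and space is the method of nodal profile control \cite{GHS,Li}, and a related exchange is used in the predictive design of \cite{SAC}. The classical results of nodal profile control, like the input-to-state estimates of \cite{ISS}, require data that are small in $C^1$. For entropy solutions, nodal profile control is known when the characteristic fields of one sign are linearly degenerate \cite{LiYu}. Large initial gradients have recently been allowed in boundary stabilization \cite{Large}. On the negative side, Oleinik's inequality restricts the attainable profiles of scalar laws \cite{AM}, and is used in \cite{BC} to show that certain $2\times2$ systems cannot be steered to a constant. To our knowledge, no sharp condition for the rejection of persistent disturbances has been obtained from these effects. We use Lax's Riccati equation \cite{Lax}, the idea of following a wave through its reflections (e.g.\ \cite{MS}), and the Burgers limit of weakly nonlinear optics \cite{DM}. The last must be justified here for unknown controls and without any bound on the total variation.

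The problem and the assumptions are presented in Section 2. Section 3 treats two simple cases: a linear system, where no rate condition appears, and a chain of Burgers equations, which produces the critical rate $M^*$.

Section 4 contains the main results, for genuinely nonlinear systems with linearly stable zero dynamics. Under the delay condition and from a steady initial state, Theorem \ref{th1} gives exact causal rejection of small disturbances at all rates below $M^*$. Under an inequality on the coefficients, Theorem \ref{th2} shows that $M^*$ cannot be exceeded by any control of bounded gain. For an interior output, this remains true when shocks are allowed. In Section 5, the theory is applied to the Saint-Venant equations.

\section{The feedforward control problem with a control delay}

We consider the system
\begin{equation}\label{sys}
H_t+Q_x=0,\qquad Q_t+(f(H,Q))_x+g(H,Q)=0,\qquad x\in[0,L],
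\end{equation}
with the boundary conditions
\begin{equation}\label{bc}
Q(t,0)=Q^*+d(t),\qquad \beta(H(t,L),Q(t,L))=U(t).
\end{equation}
The functions $f,g,\beta$ are smooth, $d$ is the measured disturbance and $U$ is the control. We write \eqref{sys} as $u_t+F(u)_x+S(u)=0$, with $u=(H,Q)^T$, and we fix a smooth steady state $u^*(x)=(H^*(x),Q^*)^T$. Given a point $\ell\in(0,L]$, the objective is to cancel the output
\[
Y(t)=H(t,\ell)-H^*(\ell).
\]
The case of \cite{BCH} is $\ell=L$. We denote by $\mathcal D(\e,M)$ the set of smooth $d:\R\to\R$ that vanish for $t\le0$ and satisfy $|d|\le\e$ and $|\dot d|\le M$. The amplitude $\e$ will be small, but the rate $M$ will not.

Our first assumption is that the steady state is subcritical and that the system is genuinely nonlinear.
\begin{itemize}
\item[(H1)] On the segment $u^*([0,L])$, the matrix $DF$ has eigenvalues $\mu_1=\lambda_1>0$ and $\mu_2=-\lambda_2<0$. With the eigenvectors $r_i=(1,\mu_i)^T$, the numbers $\gamma_i=\nabla\mu_i\cdot r_i$ satisfy $\gamma_1>0>\gamma_2$. Moreover $\nabla\beta\cdot r_2\neq0$ at $u^*(L)$.
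\end{itemize}
Let $(l_1,l_2)$ be the basis dual to $(r_1,r_2)$, so that $\gamma_i=l_i\,D^2F(r_i,r_i)$. Unless an argument $u$ is displayed, all these quantities are evaluated at $u^*(x)$, and a prime on them denotes $d/dx$. We define
\begin{equation}\label{Es}
c_{ik}=-l_i\,(\mu_kr_k'+DS\,r_k),\qquad (\mu_iE_i)'=c_{ii}E_i,\quad E_i(\ell)=1,\qquad s_i(x)=\int_\ell^x\frac{\gamma_iE_i}{\mu_i^2}.
\end{equation}
The positive function $E_i$ describes the amplitude of a short wave of the $i$-th family, and $s_i$ measures its steepening. The relevant constants are
\begin{equation}\label{const}
m_i=\lambda_i(0)E_i(0),\qquad \rho=\frac{m_2}{m_1},\qquad a_i=\int_0^\ell|s_i'|,\qquad b_i=\int_\ell^L|s_i'|,
\end{equation}
together with the disturbance delay, the control delay and the round-trip time
\[
\tau_d=\int_0^\ell\frac{dx}{\lambda_1},\qquad \tau_c=\int_\ell^L\frac{dx}{\lambda_2},\qquad \tau=\int_0^\ell\Big(\frac1{\lambda_1}+\frac1{\lambda_2}\Big)dx .
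\]
We shall use three further assumptions.
\begin{itemize}
\item[(H2)] The linearization of \eqref{sys} on $(0,\ell)$, with $Q$ fixed at $x=0$ and $H$ fixed at $x=\ell$, is exponentially stable in $L^2$, and its high-frequency loop gain satisfies $\rho<1$.
\item[(H3)] $\tau_c<\tau_d$.
\item[(H4)] $b_1\le b_2$.
\end{itemize}
Assumption (H2) is the stability of the zero dynamics. Assumptions (H3) and (H4) hold automatically when $\ell=L$.

Finally, an \textit{admissible solution} is a weak solution of \eqref{sys} with values near the steady state, of locally bounded variation up to $x=0$ and $x=L$, whose jumps are Lax shocks. Its values at $x=0$ and $x=\ell$ are understood as traces from $(0,\ell)$.

\section{Two preliminary simple cases}

\subsection{A linear system}

Let $g=0$ and $f=\lambda_1\lambda_2H+(\lambda_1-\lambda_2)Q$, with constants $\lambda_1>\lambda_2>0$. The solutions with $Y\equiv0$ are
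\[
u-u^*=y\Big(t-\frac{x-\ell}{\lambda_1}\Big)r_1-y\Big(t+\frac{x-\ell}{\lambda_2}\Big)r_2,
\]
and the condition at $x=0$ reads
\[
\lambda_1y(t+\tau_d)+\lambda_2y(t-\ell/\lambda_2)=d(t).
\]
Starting from rest, we get $|y|\le\sup|d|/(\lambda_1-\lambda_2)$, and $y(t)$ depends on $d$ up to time $t-\tau_d$. The state at $x=L$ involves $y(t+\tau_c)$, so the control is causal when $\tau_c\le\tau_d$. Nothing is required of $\dot d$.

\subsection{A chain of Burgers equations}

We now let the waves steepen according to
\begin{equation}\label{burg}
W_s-\big(W^2/2\big)_\theta=0,\qquad \big(W^2/2\big)_s-\big(W^3/3\big)_\theta\le0 .
\end{equation}
A bounded solution of \eqref{burg} on $\R\times(s_0,s_1)$ is a Kruzhkov entropy solution \cite{Pan,DOW}. It is therefore determined by its weak trace at $s_0$, it obeys the maximum principle, and it satisfies Oleinik's inequality (see \cite{CR,Daf})
\begin{equation}\label{ole}
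W_\theta\ge-\frac1{s-s_0}.
\end{equation}

Consider solutions $X_n$ on $-a_1\le s\le0$ and $Z_n$ on $-b_2\le s\le a_2$, coupled by
\begin{equation}\label{chain}
m_1X_n(\cdot,-a_1)=\varphi_n+m_2Z_{n-1}(\cdot,a_2),\qquad Z_n(\cdot,0)=-X_n(\cdot,0).
\end{equation}
Here $X_n$ represents a wave that runs from the inlet to the gauge, and $\varphi_n$ is the disturbance at its departure. The cancelling wave $Z_n$ leaves the actuator at $s=-b_2$, passes the gauge at $s=0$ and reaches the inlet at $s=a_2$. We assume $\rho<1$.

Along a characteristic of a smooth solution, the slope $y=W_\theta$ satisfies $dy/ds=y^2$. If $X_n$ starts with the slope $p/m_1$, the slopes of $X_n$ and $Z_n$ on the corresponding characteristics are
\begin{equation}\label{slopes}
\frac{p}{m_1-(a_1+s)p}\qquad\text{and}\qquad\frac{-p}{m_1+(s-a_1)p}.
\end{equation}
Let us set
\[
b=\max(b_1,b_2),\qquad R_i=\frac{m_i}{a_i+b},\qquad k=\frac{a_2-a_1}{m_1},\qquad \psi(p)=\frac{\rho p}{1+kp}.
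\]
The two expressions \eqref{slopes} are finite, on $[-a_1,b_1]$ and $[-b_2,a_2]$ respectively, exactly when $p$ belongs to the interval
\[
J=\{p:\ p<R_1,\ 1+kp>0\}.
\]
This interval contains $[0,R_1)$, the function $\psi$ is increasing on it, and $\psi(R_1)=R_2$. By \eqref{chain}, one round trip replaces $p$ by $\varphi_{n+1}'-\psi(p)$.

We define the \textit{critical rate} $M^*$ as the root in $(0,R_1)$ of
\begin{equation}\label{Mstar}
\Phi(M):=\frac{m_1}{R_2+M}-\frac{m_2}{R_1-M}-(a_2-a_1)=0 .
\end{equation}
The root exists and is unique because $\Phi$ decreases to $-\infty$ on $[0,R_1)$ from
\begin{equation}\label{Phi0}
\Phi(0)=(\rho^{-1}-1)(a_2+b)+(1-\rho)(a_1+b)>0 .
\end{equation}

\begin{lemma}\label{lem1}
(i) If $0<M<M^*$, there is a compact interval $I\subset J$, with $0$ in its interior, such that $e-\psi(p)$ lies in the interior of $I$ for all $p\in I$ and $|e|\le M$.

(ii) Let $M>M^*$ and $b=b_2$. There are $N\ge1$ and $\varphi_1,\dots,\varphi_N\in C_c^\infty(\R)$, with $|\varphi_n|\le1$ and $|\varphi_n'|\le M$, having the following property when $\varphi_n=0$ for $n\le0$. If $b>0$, then \eqref{burg}, \eqref{chain} has no uniformly bounded solution $(X_n,Z_n)_{n\le N}$. If $b=0$, it has no such solution with equality in \eqref{burg}.
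\end{lemma}

\begin{proof}
(i) Let $p^-=-M-R_2$. The inequality $\Phi(M)>0$ gives $1+kp^->0$ and $M-\psi(p^-)<R_1$. Choose $p^+$ strictly between $M-\psi(p^-)$ and $R_1$. Then $-M-\psi(p^+)>p^-$, and $I=[p^-,p^+]$ has the required property.

(ii) Extend $\psi$ by $R_2$ to the right of $J$ and by $-\infty$ to its left. For a parameter $M'\in[0,M]$, define
\[
p_0^\pm=0,\qquad p_{n+1}^\pm=\pm M'-\psi(p_n^\mp).
\]
The numbers $p_n^+\in[0,\infty]$ and $-p_n^-$ are continuous in $M'$, and nondecreasing in $n$ and $M'$.

We claim that, for $M'=M$, we have $p_N^+>R_1$ for some $N$. Otherwise the sequences converge to $p^-\le0\le p^+\le R_1$, with $1+kp^\pm>0$ and $p^\pm+\psi(p^\mp)=\pm M$. These two equations imply
\[
\big(p^++\psi(p^+)\big)+\big(p^-+\psi(p^-)\big)=0,\qquad M=(1-\rho)\frac{p^+-p^-}{2+k(p^++p^-)} .
\]
By \eqref{Mstar}, the pair $(R_1,-M^*-R_2)$ satisfies the same relations with $M^*$ in place of $M$. The first relation then gives $p^-\ge-M^*-R_2$. The last quotient increases with $p^+$ and decreases with $p^-$ as long as $1+kp^\pm>0$. Hence $M\le M^*$, a contradiction.

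There is thus a value of $M'<M$ for which $p_N^+=R_1$. For this value $p_{N-1}^+<R_1$, by induction and the strict monotonicity of $\psi$ on $J$. Increasing $M'$ slightly, we obtain
\[
[p_n^-,p_n^+]\subset J\quad(n<N),\qquad R_1<p_N^+<\infty,\qquad\text{and}\quad p_N^+<m_1/a_1\ \text{ if }b>0 .
\]
Take $\chi\in C_c^\infty(\R)$ with $\chi(0)=0$, $\chi'(0)=1$, $|\chi'|\le1$ and $|\chi|\le1/M$. Set $\varphi_n=(-1)^{N-n}M'\chi$ for $1\le n\le N$, and suppose that a uniformly bounded solution exists.

For $n\le0$, the maximum principle gives $\|X_n(\cdot,-a_1)\|_\infty\le\rho\|X_{n-1}(\cdot,-a_1)\|_\infty$. Hence $X_n=0$, and $Z_n=0$ for $s\ge0$. By uniqueness, \eqref{slopes} and induction on $n\le N$, the function $m_1X_n(\cdot,-a_1)$ is smooth and compactly supported, with derivative in $[p_n^-,p_n^+]$. It vanishes at $\theta=0$, where its derivative is $p_n^+$ if $N-n$ is even and $p_n^-$ otherwise.

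If $b>0$, then $X_N$ is smooth up to $s=0$, and
\[
\p_\theta Z_N(0,0)=-\frac{p_N^+}{m_1-a_1p_N^+}<-\frac1{b_2}.
\]
This contradicts \eqref{ole} with $s_0=-b_2$. If $b=0$ and equality holds in \eqref{burg}, then $X_N(-\theta,-s)$ also solves \eqref{burg}. Now \eqref{ole} gives $\p_\theta X_N(\cdot,-a_1)\le1/a_1$, which contradicts $p_N^+>R_1=m_1/a_1$.
\end{proof}

\section{The general nonlinear case}

\subsection{Characteristic coordinates}

Throughout this section, $\{i,j\}=\{1,2\}$. For a solution with $u-u^*=O(\e)$, we write
\[
u=u^*+\e\,(E_1W_1r_1+E_2W_2r_2).
\]
We subtract the steady equation from \eqref{sys} and multiply by $l_i/(\e\mu_iE_i)$. With $\alpha_i=c_{ij}E_j/(\mu_iE_i)$, the definitions \eqref{Es} give
\begin{equation}\label{bal}
\frac1{\mu_i}\p_tW_i+\p_x(W_i+\e\Pi_i)=\alpha_iW_j+O(\e),\qquad \Pi_i=\tfrac12\mu_is_i'W_i^2+O(|W_j|+\e),
\end{equation}
where $W_i+\e\Pi_i=l_i(F(u)-F(u^*))/(\e\mu_iE_i)$. The remainders are bounded functions that involve no derivative of $u$. We also have
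\begin{equation}\label{bcW}
m_1W_1(t,0)-m_2W_2(t,0)=d(t)/\e,\qquad W_1(t,\ell)+W_2(t,\ell)=Y(t)/\e .
\end{equation}
The following consequence of (H2) will be used twice.
\begin{itemize}
\item[(W)] Consider a sequence of solutions on $(-\infty,T)\times(0,\ell)$ with $\e\to0$ and $W$ uniformly bounded. If $d/\e$ and $Y/\e$ tend to $0$ in $L^1_{\rm loc}$, then $W\rightharpoonup0$ weakly-$*$.
\end{itemize}
Indeed, \eqref{bal} and \eqref{bcW} pass to the weak limit. The limit solves the linear problem of (H2) and is bounded as $t\to-\infty$, so it vanishes.

For classical solutions we also use Riemann invariants $w_i$, with $\nabla w_i=\kappa_il_i$ and $\kappa_i>0$. They exist near the segment $u^*([0,L])$ because $r_1$ and $r_2$ are transversal to the line $Q=Q^*$. They satisfy
\begin{equation}\label{riem}
\p_xw_i+\frac1{\mu_i(u)}\p_tw_i=G_i(u),\qquad G_i=-\frac{\nabla w_i\cdot S}{\mu_i}.
\end{equation}
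Since $w_i(u)-w_i(u^*)=\e\kappa_iE_iW_i+O(\e^2)$, the linearization of \eqref{riem} is the linear part of \eqref{bal}. In particular, $\p G_i/\p w_i=(\kappa_iE_i)'/(\kappa_iE_i)$ at $u^*$.

\subsection{Feedforward control design below the critical rate}

As in \cite{BCH}, the controller is a copy of the plant:
\begin{equation}\label{ctrl}
\begin{gathered}
\widehat u_t+F(\widehat u)_x+S(\widehat u)=0,\qquad \widehat u=u^*\ \text{ for }t\le0,\\
\widehat Q(t,0)=Q^*+d(t),\qquad \widehat H(t,\ell)=H^*(\ell),\qquad U(t)=\beta(\widehat u(t,L)).
\end{gathered}
\end{equation}
On $[0,\ell]$ this is an initial boundary value problem. On $[\ell,L]$ it is solved as a Cauchy problem in the variable $x$, with the data $\widehat u(\cdot,\ell)$.

\begin{theorem}\label{th1}
Assume (H1), (H2), (H3), and let $0<M<M^*$. There exist $\e_0,K>0$ such that, for every $d\in\mathcal D(\e_0,M)$, the controller \eqref{ctrl} has a smooth solution on $\R\times[0,L]$ with
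\[
|\widehat u-u^*|\le K\sup|d|,\qquad |\widehat u_t|+|\widehat u_x|\le K .
\]
The value $U(t)$ depends only on the restriction of $d$ to $(-\infty,t]$. The plant \eqref{sys}, \eqref{bc}, started from $u^*$ with this control, satisfies $Y(t)=0$ for all $t$.
\end{theorem}

We first estimate the amplitude independently of the gradient.

\begin{lemma}\label{lem2}
Assume (H1), (H2). There exist $\delta_0,K_0>0$ such that every $C^1$ solution of \eqref{ctrl} on $(-\infty,T]\times[0,\ell]$ with $\sup|\widehat u-u^*|\le\delta_0$ satisfies $\sup|\widehat u-u^*|\le K_0\sup|d|$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of solutions with $\e:=\sup|\widehat u-u^*|\to0$ and $\sup|d|=o(\e)$. We translate time so that the supremum is attained at $t=0$, and we consider only $t\le0$. By (W), we have $W\rightharpoonup0$.

Take an arc of an $i$-characteristic of $\widehat u$ in a fixed bounded region. Along a subsequence these arcs converge. We claim that $\int\alpha_iW_j\,dx\to0$ along them. Multiply the $j$-th equation \eqref{bal} by $\alpha_i/(\mu_j^{-1}-\mu_i^{-1})$, and apply Green's formula between the arc and its translate by $-h$ in time. This shows that the integrals of $\alpha_iW_j$ along the two arcs differ by $O(h+\e)$. The average over $h\in(0,h_0)$ of the second integral tends to $0$ by weak convergence. Since $h_0$ is arbitrary, the claim follows.

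By \eqref{riem}, the function $(w_i(\widehat u)-w_i(u^*))/(\e\kappa_iE_i)=W_i+O(\e)$ has derivative $\alpha_iW_j+O(\e)$ along the arc. Hence $W_i$ is constant along it, up to $o(1)$. We now follow the two characteristics backward from the point where the supremum is attained, through $n$ round trips. By \eqref{bcW}, we get $1\le C\rho^n+o(1)$ with $C$ independent of $n$. This is impossible for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $\e=\sup|d|\le\e_0$. A smooth solution exists locally, and it can be continued as long as it stays near $u^*$ and its first derivatives stay bounded \cite{LY}. By Lemma \ref{lem2} and continuity, $|\widehat u-u^*|\le K_0\e$ on $[0,\ell]$ during its whole life span. Since $DF$ is invertible, it remains to bound
\[
y_i=\p_tw_i(\widehat u)/(\kappa_iE_i).
\]
Let $I$ be the interval of Lemma \ref{lem1}(i). Choose $B$ such that the expressions \eqref{slopes} are bounded by $B/2$ for $p\in I$.

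\textit{The Riccati equation.} Suppose that $|y_1|,|y_2|\le B$ and $\widehat u-u^*=O(\e)$. Along an $i$-characteristic, \eqref{riem} and its time derivative give
\begin{gather*}
\frac{dy_i}{dx}=s_i'y_i^2+\big(\nu_i(x)y_i+\tilde\nu_i(x)\big)y_j+O(\e),\\
\frac{d}{dx}\big(w_j(\widehat u)-w_j(u^*)\big)=\Big(\frac1{\mu_i}-\frac1{\mu_j}\Big)\kappa_jE_j\,y_j+O(\e),
\end{gather*}
with smooth functions $\nu_i,\tilde\nu_i$. The first equation shows that $y_i$ is Lipschitz along the characteristic. The second shows that $y_j$ has a primitive of size $O(\e)$. An integration by parts therefore removes the coupling term:
\begin{equation}\label{ric}
y_i(x)=y_i(x_0)+\int_{x_0}^xs_i'y_i^2+O(\e).
\end{equation}
The constant depends on $B$, but not on time or on higher derivatives of $d$.

\textit{The interval $[0,\ell]$.} Differentiating the boundary conditions, we get
\[
m_1y_1=\dot d+m_2y_2+O(\e)\ \text{ at }x=0,\qquad y_2=-y_1+O(\e)\ \text{ at }x=\ell .
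\]
Put $p(t)=m_1y_1(t,0)$. Consider a time up to which $|y_1|,|y_2|\le B$ and $p\in I$. Trace a characteristic backward, with a reflection at $\ell$ if $i=2$, to its departure from $x=0$ at a time $t'$. By \eqref{ric} and Gronwall's lemma, $y_i$ equals the $i$-th expression \eqref{slopes}, with $p=p(t')$ and $s=s_i(x)$, up to $O(\e)$. Hence
\[
|y_i|\le B/2+O(\e),\qquad p(t)=\dot d(t)-\psi(p(t'))+O(\e).
\]
For small $\e_0$, Lemma \ref{lem1}(i) shows that both constraints hold strictly. They therefore persist, and the solution is global on $[0,\ell]$.

\textit{The interval $[\ell,L]$.} We now take $x$ as the evolution variable. Gronwall's lemma applied to \eqref{riem} gives $\widehat u-u^*=O(\e)$. Both characteristics through a point reach the line $x=\ell$. Thus, as long as $|y_1|,|y_2|\le B$, equation \eqref{ric} again gives \eqref{slopes} up to $O(\e)$, with $p\in I$ and $s=s_i(x)$. So $|y_i|\le B/2+O(\e)$, and the solution extends to $x=L$. The two pieces join smoothly because the line $x=\ell$ is not characteristic.

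\textit{Causality.} The characteristic speeds differ from their steady values by $O(\e_0)$. Hence $\widehat u(t,\ell)$ is determined by $d$ up to time $t-\tau_d+O(\e_0)$. Likewise $\widehat u(t,\cdot)$ on $[\ell,L]$ is determined by $\widehat u(\cdot,\ell)$ up to time $t+\tau_c+O(\e_0)$. By (H3), $U$ is causal for small $\e_0$, and $\widehat u=u^*$ for $t\le0$ on the whole of $[0,L]$. Finally, $\widehat u$ solves \eqref{sys}, \eqref{bc}. Since $\nabla\beta\cdot r_2\ne0$, it is the unique classical solution of the plant, and $Y\equiv0$.
\end{proof}

\subsection{The obstruction above the critical rate}

The next theorem imposes no initial condition and no condition at $x=L$. It therefore covers feedforward and feedback laws, with any amount of preview.

\begin{theorem}\label{th2}
Assume (H1), (H2), (H4), and let $M>M^*$. There exist $T>0$ and, for all small $\e$, disturbances $d^\e\in\mathcal D(\e,M)$ with the following property. For every $K>0$ there exist $c_0,\e_0>0$ such that, if $\e<\e_0$ and $u$ is a solution of \eqref{sys} on $(-\infty,T)\times[0,L]$ with
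\[
Q(t,0)=Q^*+d^\e(t),\qquad |u-u^*|\le K\e,
\]
which is admissible when $\ell<L$ and of class $C^1$ when $\ell=L$, then
\[
\operatorname*{ess\,sup}_{t<T}|Y(t)|\ge c_0\,\e .
\]
In particular, when $\ell=L$ and $\e$ is small, the controller \eqref{ctrl} driven by $d^\e$ undergoes a gradient blow-up no later than time $T$.
\end{theorem}

\begin{proof}
The last assertion follows from the first one and Lemma \ref{lem2}. With the functions $\varphi_n$ of Lemma \ref{lem1}(ii), we set
\[
d^\e(t)=\e\sum_{n=1}^N\varphi_n\Big(\frac{t-n\tau}{\e}\Big),\qquad T=(N+1)\tau+\tau_c+1 .
\]
For small $\e$ the supports are disjoint, so $d^\e\in\mathcal D(\e,M)$. Suppose that the conclusion fails for some $K$. There is then a sequence of solutions with $\e\to0$ and $\|Y\|_\infty=o(\e)$. We shall extract from it a solution of the chain \eqref{chain}.

\medskip\noindent\textit{Step 1: one entropy inequality for each family.}
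The entropies of \eqref{sys} are the solutions of
\[
\eta_{HH}+f_Q\,\eta_{HQ}-f_H\,\eta_{QQ}=0 .
\]
This linear equation is hyperbolic, and the line $Q=Q^*$ is not characteristic because $f_H=\lambda_1\lambda_2>0$. We may thus prescribe $\eta_{HH}$ and $\eta_{HQ}$ on that line. The entries of the matrix $l_i^Tl_i$ satisfy the same linear relation. Hence there are entropies $\eta_1,\eta_2$, defined near the segment $u^*([0,L])$, with $D^2\eta_i(u^*(x))=l_i^Tl_i$ for all $x$.

Let $\eta=\eta_i+\Lambda\e\eta_j$, and let $\xi$ be its flux. At a point of the segment, the Hessian of $\eta$ in the basis $(r_i,r_j)$ is $\operatorname{diag}(1,\Lambda\e)$. It varies by $O(K\e)$ on a ball of radius $O(K\e)$. For a fixed large $\Lambda$ and small $\e$, the entropy $\eta$ is therefore convex on balls that contain the Hugoniot arcs of all the shocks of $u$.

If $v$ runs along such an arc from the left state $u_-$, with shock speed $\sigma(v)$, the entropy production of the shock is given by the classical formula
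\[
\int\big(\eta(u_-)-\eta(v)-\nabla\eta(v)(u_--v)\big)\,d\sigma(v).
\]
It is nonpositive because $\sigma$ decreases along the arc of a Lax shock. By the chain rule for $BV$ functions (see \cite{Daf}), we get $\eta(u)_t+\xi(u)_x+\nabla\eta(u)S(u)\le0$.

We introduce the relative quantities
\begin{align*}
\bar\eta&=\eta(u)-\eta(u^*)-\nabla\eta(u^*)(u-u^*),\\
\bar\xi&=\xi(u)-\xi(u^*)-\nabla\eta(u^*)(F(u)-F(u^*)).
\end{align*}
They satisfy
\begin{equation}\label{rel}
\bar\eta_t+\bar\xi_x\le-\big(\nabla\eta(u)-\nabla\eta(u^*)\big)S(u)-D^2\eta(u^*)\big(u^*_x,F(u)-F(u^*)\big).
\end{equation}
The right-hand side has no linear part in $u-u^*$, because $u^*$ is steady and $D^2\eta\,DF$ is symmetric. For an arbitrary smooth function $u$, the two sides of \eqref{rel} differ by $(\nabla\eta(u)-\nabla\eta(u^*))(u_t+F(u)_x+S(u))$. Hence the quadratic terms of \eqref{rel} for $\eta_i$ are, up to a positive factor, those of the linear part of \eqref{bal} multiplied by $\mu_iW_i$. Moreover,
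\[
\nabla_u(\bar\xi-\mu_i\bar\eta)=\big(\nabla\eta(u)-\nabla\eta(u^*)\big)\big(DF(u)-\mu_i\big).
\]
For $\eta_i$, this shows that $\bar\xi-\mu_i\bar\eta$ vanishes to third order, and equals $\gamma_iz^3/3+O(z^4)$ at $u=u^*+zr_i$. The contribution of $\Lambda\e\eta_j$ to the same quantity is $O(\e^3W_j^2+\e^4)$. Dividing \eqref{rel} by $\e^2\lambda_iE_i^2$, we obtain
\begin{equation}\label{ent}
\operatorname{sgn}(\mu_i)\Big[\frac1{\mu_i}\p_te_i+\p_x(e_i+\e\Theta_i)-\alpha_iW_1W_2\Big]\le O(\e),
\end{equation}
with
\[
e_i=\tfrac12W_i^2+O(\e),\qquad \Theta_i=\tfrac13\mu_is_i'W_i^3+O(|W_j|+\e).
\]
For $C^1$ solutions, \eqref{ent} is an equality.

\medskip\noindent\textit{Step 2: the coupling term vanishes.}
Since $d^\e/\e\to0$ in $L^1$, property (W) gives $W\rightharpoonup0$ for $x<\ell$. On $(\ell,L)$, any weak limit solves the linearized system with zero Cauchy data at $x=\ell$. It thus vanishes for $t<T-\tau_c$, and from now on we work in this range of times. By \eqref{bal}, the fields $(W_i/\mu_i,W_i)$ are bounded and their divergences are compact in $H^{-1}_{\rm loc}$. The div-curl lemma \cite{Tar} gives $W_1W_2\rightharpoonup0$. So the term $\alpha_iW_1W_2$ contributes $o(1)$ to each of the integrals below.

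\medskip\noindent\textit{Step 3: the transversal wave vanishes.}
We call a curve $t=t_*(x)$ with $t_*'=1/\mu_i$ an $i$-line. The flux in the $i$-th inequality \eqref{ent} through an $i$-line is $O(\e)$. We integrate this inequality between two $i$-lines over $(0,\ell)$. It follows that the integral of $W_i^2$ over the exit side is at most its integral over the entrance side, plus $o(1)$. With \eqref{bcW}, this gives, for every bounded time interval $\mathcal I$,
\[
\int_{\mathcal I}W_1^2(t,0)\,dt\le\rho^2\int_{\mathcal I-\tau}W_1^2(t,0)\,dt+o(1).
\]
We iterate this estimate and use $\rho<1$ and the bound on $W$. It shows that $W_1(\cdot,0)\to0$ in $L^2_{\rm loc}$. The traces of both $W_1$ and $W_2$ at $x=0$ and $x=\ell$ then tend to $0$ in $L^2_{\rm loc}$.

Now take an $i$-line over $(0,\ell)$, or a $2$-line over $(\ell,L)$, and translate it by $\e\theta$ in time. Consider the triangle bounded by this line, by a $j$-line below it, and by the side through which the $j$-th family enters. That side lies on $x=0$ or on $x=\ell$. The outgoing flux in the $j$-th inequality \eqref{ent} through the $i$-line is
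\[
\int\Big(\frac1{\lambda_1}+\frac1{\lambda_2}\Big)\frac{W_j^2}{2}\,dx+O(\e).
\]
All the other terms are $o(1)$. By dominated convergence in $\theta$, we conclude that
\begin{equation}\label{trans}
W_j(t_*(x)+\e\theta,x)\to0\quad\text{in }L^2_{\rm loc}\text{ in the variables }(\theta,x).
\end{equation}

\medskip\noindent\textit{Step 4: the Burgers limit.}
Along such an $i$-line, we set
\[
V^\e(\theta,s)=(W_i+\e\Pi_i)(t_*(x)+\e\theta,x),\qquad s=s_i(x).
\]
In these variables, an expression $\mu_i^{-1}\p_tA+\p_x(A+\e\Pi)$ becomes $s_i'\p_s(A+\e\Pi)-\mu_i^{-1}\p_\theta\Pi$. Since $s_i'$ has the sign of $\mu_i$, relations \eqref{bal}, \eqref{ent} and \eqref{trans} give
\begin{gather*}
\p_sV^\e-\p_\theta\big(\tfrac12(V^\e)^2+o(1)\big)=o(1),\\
\p_s\big(\tfrac12(V^\e)^2+o(1)\big)-\p_\theta\big(\tfrac13(V^\e)^3+o(1)\big)\le o(1).
\end{gather*}
Here each $o(1)$ is uniformly bounded and tends to $0$ in $L^2_{\rm loc}$. By Murat's lemma, both left-hand sides are compact in $H^{-1}_{\rm loc}$ (see \cite{Tar,Daf}). The div-curl lemma shows that the Young measure $\nu$ of a subsequence satisfies
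\[
0=\langle V^4\rangle-4\langle V^3\rangle\langle V\rangle+3\langle V^2\rangle^2=\tfrac12\iint(V-\tilde V)^4\,d\nu(V)\,d\nu(\tilde V).
\]
Hence $V^\e$ converges strongly to a bounded solution of \eqref{burg}, with equality when the solutions $u$ are $C^1$. The first equation also shows that $s\mapsto V^\e(\cdot,s)$ is weakly equicontinuous. So the traces converge weakly-$*$ for every $s$, including the end points.

\medskip\noindent\textit{Step 5: conclusion.}
For each integer $n\le N$, we apply Step 4 to two lines. The first is the $1$-line over $(0,\ell)$ issued from $(n\tau,0)$. The second is the $2$-line over $(0,L)$ through $(n\tau+\tau_d,\ell)$, which ends at $((n+1)\tau,0)$. A diagonal extraction gives uniformly bounded limits $X_n$ and $Z_n$. Passing to the weak limit in \eqref{bcW}, we see that they satisfy \eqref{chain}. Since $b=b_2$ by (H4), this contradicts Lemma \ref{lem1}(ii).
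\end{proof}

\section{Application to level control at a remote gauge}

We consider the horizontal channel of \cite[Section 5]{BCH}, for which
\[
f=\frac{Q^2}{H}+\mathrm g\frac{H^2}2,\qquad g=c_f\frac{Q^2}{H^2},\qquad \beta=H-(Q/c_g)^{2/3},
\]
with $c_f\ge0$ and a subcritical steady flow $Q^*>0$. The disturbance $d$ is the deviation of the inflow rate. We write $V=Q^*/H^*$, $c=\sqrt{\mathrm gH^*}$ and $\Fr=V/c<1$. Then
\[
\lambda_1=c+V,\qquad\lambda_2=c-V,\qquad\gamma_1=-\gamma_2=\frac{3\mathrm g}{2c},\qquad\nabla\beta\cdot r_2>0,
\]
so (H1) holds. The steady state satisfies $(c^2-V^2)H^{*\prime}=-c_fV^2$, so $\Fr$ is nondecreasing in $x$. Substituting in \eqref{Es}, with the upper signs for $i=1$, we find
\[
\frac{(\lambda_iE_i)'}{\lambda_iE_i}=\Big(-\frac54\pm\Big(\frac{\Fr}2+\frac1{\Fr}\Big)\Big)\frac{H^{*\prime}}{H^*}.
\]
As for the similar weights in \cite{HS}, this equation can be integrated explicitly:
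\[
\lambda_iE_i(x)=\lambda_i(\ell)\Big(\frac{H^*(\ell)}{H^*(x)}\Big)^{5/4}e^{\mp(\omega(x)-\omega(\ell))},\qquad\omega=\frac{\Fr}3-\frac2{3\Fr}.
\]
Both $\omega$ and $\lambda_1/\lambda_2$ are nondecreasing in $x$, and $\lambda_1/\lambda_2>1$. Therefore
\[
\rho=\frac{\lambda_2(\ell)}{\lambda_1(\ell)}e^{-2(\omega(\ell)-\omega(0))}<1,\qquad
\frac{|s_2'|}{|s_1'|}=\frac{\lambda_2(\ell)}{\lambda_1(\ell)}\Big(\frac{\lambda_1}{\lambda_2}\Big)^3e^{2(\omega-\omega(\ell))}>1\ \text{ on }[\ell,L].
\]
The second inequality gives (H4). For $c_f>0$, the exponential stability in (H2) is \cite[Theorem 3 and Section 5]{BCH}, applied on $(0,\ell)$. For $c_f=0$, it follows from the recursion of Section 3.1. Theorem \ref{th2} thus applies to every position of the gauge, and Theorem \ref{th1} applies to every position with $\tau_c<\tau_d$.

The critical rate has a simple form for slow flows. Let $Q^*\to0$, with $H=H^*(L)$, $L$, $\ell$ and $c_f$ fixed. Up to relative errors $O(\Fr)$, we have
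\[
1-\rho=2\Fr\Big(1+\frac{c_f\ell}H\Big),\qquad m_i=c,\qquad a_i+b=\frac{3L}{2cH}.
\]
By \eqref{Phi0}, the root of \eqref{Mstar} is $(1-\rho)R_1(1+O(\Fr))$, that is,
\begin{equation}\label{low}
M^*=\frac43\Big(1+\frac{c_f\,\ell}{H}\Big)\frac{Q^*\sqrt{\mathrm gH}}{L}\,\big(1+O(\Fr)\big).
\end{equation}
Without friction, the critical rate thus amounts, to leading order, to a change of $\frac43Q^*$ per crossing time of the pool, wherever the gauge is placed.

As an illustration, we take the pool simulated in \cite{BCH}, with $L=5000$ m, $c_f=0.01$, $H^*(L)=5$ m and $Q^*=2$ m$^2$/s. Numerical quadrature gives the following approximate values, in SI units.
\begin{center}
\begin{tabular}{c|cc|cc|ccc|c}
$\ell$ & $\tau_d$ & $\tau_c$ & $m_1$ & $m_2$ & $a_1$ & $a_2$ & $b$ & $M^*$\\\hline
5000 & 671 & 0 & 12.4 & 3.66 & 244 & 176 & 0 & 0.038\\
3750 & 502 & 189 & 10.8 & 4.26 & 169 & 140 & 64 & 0.029
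\end{tabular}
\end{center}
In the second configuration, the control has an advance of more than five minutes over the disturbance. Nevertheless, for any rate bound above about $0.029$ m$^2$/s$^2$, there are arbitrarily small inflow fluctuations that no control of bounded gain can cancel.

\section{Conclusions}

Under assumptions (H1)--(H4), we have determined the rate of variation up to which small disturbances can be cancelled in a $2\times2$ nonlinear hyperbolic system. Below the root $M^*$ of \eqref{Mstar}, a causal copy of the plant achieves perfect control from a steady initial state. Above it, and for an interior output, neither preview nor shocks allow a control of bounded gain to make the worst-case error negligible compared with the disturbance. For an output at the actuator, the same number is the threshold at which the ideal controller loses its smoothness.

Three points remain open. The borderline case $M=M^*$ is not covered. The constant $c_0$ of Theorem \ref{th2} is obtained by compactness, and its optimal value is not known. Finally, Theorem \ref{th1} assumes that the plant and the controller start from the same state, and we have not studied the decay of an initial mismatch under steep disturbances.

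\end{document}
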